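# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONVERGENCE OF THE GAP PENALTY METHOD IN CONTROL PROBLEMS FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We study the method in which a controlled variational inequality in a reflexive Banach space is replaced by an equation with an additional control, and the gap function is penalized with weight $1/\varepsilon$. Let the operator be bounded, possibly multivalued, and weakly upper semicontinuous on finite-dimensional subspaces, and let the error in the right-hand side be $o(\varepsilon)$. We prove that the method converges weakly along subsequences, for all feasible coercive problems, if and only if the operator is pseudomonotone jointly in the control and the state. Norm convergence corresponds to the additional property $(S_+)$. Among single-valued pseudomonotone operators, the rate $o(\varepsilon)$ can be dropped for utility functions weakly continuous in the state exactly when the operator is strictly monotone. In the same class, local minimizers have feasible limits on all bounded sets, with the gap taken over the whole set, exactly when the operator is monotone. We also prove a sharp residual estimate at stationary points without differentiability.

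## 1. Introduction

In a control problem for a variational inequality with a nonmonotone operator, a control may have many states, and a state may disappear under a small perturbation. It is then natural to treat the control and the state as independent variables and to penalize the violation of the inequality. Solonoukha (1996) did this with a localized version of the gap function of Auslender (1976). Theorem 1 of that paper asserts that solutions of the penalized problems have a subsequence converging weakly to an optimal pair. The operator there is single-valued, coercive and of semibounded ("semilimited") variation. The additional control lies in a compactly embedded space, and the right-hand side is known with an error smaller than the penalty parameter $\varepsilon$.

Other convergence results also give sufficient conditions. Liskovets (1991) regularized control problems for monotone and pseudomonotone inequalities with inexact data. Peng and Kunisch (2018) approximated control problems for variational-hemivariational inequalities, and Bianchi *et al.* (2021) regularized multivalued pseudomonotone inequalities. In finite dimensions the gap penalty was analysed by Marcotte and Zhu (1996). Kalmoun (2026) studied its local minimizers for smooth strongly monotone operators on polytopes. The closest converse result known to us concerns solvability: a bounded linear operator on a Hilbert space is pseudomonotone if and only if its inequalities on all bounded closed convex sets are solvable (Ernst and Théra, 2009).

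Here we determine exactly the nonlinear operators for which the method converges. Under the boundedness and continuity conditions of Section 2, Theorem 1 shows that weak convergence for all regular data is equivalent to pseudomonotonicity. Norm convergence is equivalent to pseudomonotonicity together with $(S_+)$. No compact embedding is used, and the operator may be multivalued. The sufficiency follows the usual argument for pseudomonotone operators. The main new point is the necessity, which shows that the class cannot be enlarged within these conditions.

For single-valued pseudomonotone operators we obtain two further characterizations. Theorem 2 shows that the error tolerance of Solonoukha (1996) suffices, for utility functions weakly continuous in the state, precisely when the operator is strictly monotone. In particular, the original theorem needs a correction. Theorem 4 shows that, when the gap is taken over the whole of a bounded set, local minimizers always have feasible limits precisely when the operator is monotone. It rests on a sharp estimate (Theorem 3), which extends one of Kalmoun (2026) to nonsmooth multivalued operators in reflexive spaces. Section 6 treats boundary obstacle problems.

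## 2. Problem Formulation

Let $V\ne\{0\}$ be a real reflexive Banach space. Let $U$ be a nonempty sequentially compact Hausdorff space, e.g. a bounded weakly-$*$ closed set in the dual of a separable or reflexive space, with the weak-$*$ topology. Let $A:U\times V\to2^{V^*}$ have nonempty, bounded, closed and convex values.

The *data* consist of a nonempty closed convex set $K\subset V$, an element $f\in V^*$, and a function $L:U\times V\to\mathbb R\cup\{+\infty\}$. We require $\liminf L(u_n,y_n)\ge L(u,y)$ whenever $u_n\to u$ and $y_n\rightharpoonup y$. A pair $(u,y)\in U\times K$ is *admissible* if

$$\exists a\in A(u,y):\qquad \langle a-f,\xi-y\rangle\ge0\quad\forall\xi\in K. \tag{1}$$

The control problem is

$$L(u,y)\to\inf\quad\text{over admissible pairs}. \tag{2}$$

Its value is denoted by $m$.

We call $(u_n,y_n,a_n)$ a *test sequence* with limit $(u,y)$ if

$$a_n\in A(u_n,y_n),\quad u_n\to u,\quad y_n\rightharpoonup y,\quad \limsup\langle a_n,y_n-y\rangle\le0.$$

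**Definition 1.** The operator $A$ is called

a) *quasibounded* if $\{a_n\}$ is bounded for every test sequence (every bounded operator has this property);

b) *finitely continuous* if each $A(u,\cdot)$ is upper semicontinuous from every finite-dimensional subspace of $V$ into $V^*$ with the weak topology;

c) *pseudomonotone* (Brezis, 1968; Browder and Hess, 1972) if for every test sequence and every $\xi\in V$ there is $a\in A(u,y)$ with $\liminf\langle a_n,y_n-\xi\rangle\ge\langle a,y-\xi\rangle$;

d) *of class $(S_+)$* if $y_n\to y$ in norm for every test sequence.

**Definition 2.** The operator $A$ is called

a) *coercive on $K$* if there are $y_0\in K$ and a function $\gamma$, with $\gamma(s)\to\infty$ as $s\to\infty$, such that $\langle a,y-y_0\rangle\ge\gamma(\|y\|)\|y\|$ for $u\in U$, $y\in K$, $a\in A(u,y)$;

b) *$\mu$-monotone*, where $\mu\in\mathbb R$, if $\langle a_1-a_2,y_1-y_2\rangle\ge\mu\|y_1-y_2\|^2$ whenever $a_i\in A(u,y_i)$;

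c) *monotone* if it is $0$-monotone, and *strictly monotone* if the pairing in b) is positive for $y_1\ne y_2$.

## 3. Preliminaries

The results of this section are standard. We prove the first two because the control varies along a test sequence.

**Proposition 1.** *The operator $A$ is pseudomonotone if and only if, for every test sequence, $\{a_n\}$ is bounded, $\langle a_n,y_n-y\rangle\to0$, and all weak limits of subsequences of $\{a_n\}$ lie in $A(u,y)$.*

*Proof.* Let $A$ be pseudomonotone. Taking $\xi=y$ gives $\langle a_n,y_n-y\rangle\to0$. Taking $\xi=y-h$ then gives
$$\liminf\langle a_n,h\rangle\ge\min_{a\in A(u,y)}\langle a,h\rangle\quad\forall h\in V.$$
The other two properties follow from the Banach–Steinhaus theorem and the separation theorem. Conversely, given $\xi$, choose a subsequence which realizes $\liminf\langle a_n,y_n-\xi\rangle$ and along which $a_n\rightharpoonup a$. Then $a\in A(u,y)$, and the lower limit equals $\langle a,y-\xi\rangle$. ■

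The next statement covers the operators of Solonoukha (1996), with continuity in the control understood in the topology of $U$.

**Proposition 2.** *Let $A$ be single-valued, let $A(\cdot,y):U\to V^*$ be sequentially continuous in norm, and let $\langle A(u,y+th),h\rangle\to\langle A(u,y),h\rangle$ as $t\downarrow0$. Suppose that for $\|y_i\|\le R$*

$$\langle A(u,y_1)-A(u,y_2),y_1-y_2\rangle\ge-C(R,\|y_1-y_2\|'), \tag{3}$$

*where $\|\cdot\|'$ is a compact seminorm, $C$ is continuous, and $C(R,t)=o(t)$ as $t\downarrow0$. Then $A$ is pseudomonotone.*

*Proof.* For a test sequence, $\xi\in V$ and large $R$, inequality (3) yields
$$\liminf\langle a_n,y_n-\xi\rangle\ge\langle A(u,\xi),y-\xi\rangle-C(R,\|y-\xi\|').$$
With $\xi=y$ we get $\langle a_n,y_n-y\rangle\to0$. Now take $\xi=y-th$, divide by $t$ and let $t\downarrow0$. This gives $\liminf\langle a_n,h\rangle\ge\langle A(u,y),h\rangle$ for all $h$. Hence $a_n\rightharpoonup A(u,y)$, and Proposition 1 applies. ■

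**Proposition 3** (Browder and Hess, 1972). *Let $A$ be pseudomonotone and finitely continuous, and fix $u\in U$. If the nonempty closed convex set $K$ is bounded, or $A(u,\cdot)$ is coercive on it, then (1) has a solution $y\in K$ for every $f\in V^*$.*

## 4. Main Construction

Fix $\rho>0$. For $y\in K$ and $v,g\in V^*$ put

$$F(v,y)=\sup_{\xi\in K,\ \|\xi-y\|\le\rho}\langle v,y-\xi\rangle,\qquad G_g(u,y)=\min_{a\in A(u,y)}F(a-g,y).$$

The function $F(\cdot,y)$ is nonnegative, convex and $\rho$-Lipschitz. Thus the minimum is attained, and $|G_g-G_f|\le\rho\|g-f\|$. By the convexity of $K$,

$$\langle v,y-\xi\rangle\le\max\{1,\|y-\xi\|/\rho\}\,F(v,y)\quad\forall\xi\in K. \tag{4}$$

In particular, $(u,y)$ is admissible if and only if $G_f(u,y)=0$.

We call the data *regular* if $m<+\infty$ and $\{y_n\}$ is bounded whenever $G_f(u_n,y_n)\to0$ and $\sup L(u_n,y_n)<\infty$. The latter condition holds if $K$ is bounded, or if $L\to\infty$ as $\|y\|\to\infty$ uniformly in $u$. By (4) with $\xi=y_0$, it also holds if $A$ is coercive on $K$.

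Let $0<\varepsilon_n\to0$ and $\delta_n=\|f_n-f\|\to0$. The auxiliary problems are

$$f_n+v\in A(u,y),\qquad L_n(u,y,v)=L(u,y)+\frac1{\varepsilon_n}F(v,y)\to\inf \tag{5}$$

over $u\in U$, $y\in K$, $v\in V^*$. Denote their values by $m_n$. For $\rho=1$ this is the scheme of Solonoukha (1996), with the indicator of $K$ written as a constraint and with $v$ ranging over $V^*$. Inserting admissible pairs in (5), we obtain

$$m_n\le m+\rho\,\delta_n/\varepsilon_n. \tag{6}$$

**Definition 3.** A *penalty sequence* is a sequence of triples $(u_n,y_n,v_n)$, feasible for (5), such that every $m_n$ is finite and $L_n(u_n,y_n,v_n)-m_n\to0$. It is *consistent* if each subsequence has a further subsequence with $u_n\to\hat u$ and $y_n\rightharpoonup\hat y$, where $(\hat u,\hat y)$ solves (1)–(2). It is *strongly consistent* if this holds with $y_n\to\hat y$ in norm.

Exact minimizers are included, but they are not required to exist. Penalty sequences exist whenever $m<+\infty$ and $L$ is bounded below on $U\times K$.

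**Lemma 1.** *Let $A$ be pseudomonotone, $u_n\to u$, $K\ni y_n\rightharpoonup y$, $a_n\in A(u_n,y_n)$ and $F(a_n-f,y_n)\to0$. Then $(u_n,y_n,a_n)$ is a test sequence, and $(u,y)$ is admissible.*

*Proof.* We have $y\in K$. By (4), $\limsup\langle a_n-f,y_n-\xi\rangle\le0$ for all $\xi\in K$. The choice $\xi=y$ proves the first claim. By Proposition 1, along a subsequence $a_n\rightharpoonup a\in A(u,y)$, and $\langle a-f,y-\xi\rangle=\lim\langle a_n-f,y_n-\xi\rangle\le0$. ■

**Proposition 4.** *Let $A$ be pseudomonotone and the data regular. Consider a penalty sequence with $M=\limsup m_n<+\infty$. Each subsequence has a further subsequence along which $u_n\to\hat u$, $y_n\rightharpoonup\hat y$ and $v_n$ converges weakly, where $(\hat u,\hat y)$ is admissible and $L(\hat u,\hat y)\le M$. If $A$ is of class $(S_+)$, then $y_n\to\hat y$ in norm along it.*

*If $M\le m$, then the penalty sequence is consistent, and*

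$$m_n\to m,\qquad L(u_n,y_n)\to m,\qquad F(v_n,y_n)=o(\varepsilon_n). \tag{7}$$

*Proof.* For large $n$ we have $L(u_n,y_n)+F(v_n,y_n)/\varepsilon_n\le C$. The triple $(u_n,y_n,v_n+f_n-f_1)$ is feasible for the first auxiliary problem, so
$$L(u_n,y_n)+F(v_n,y_n)/\varepsilon_1\ge m_1-\rho\|f_n-f_1\|/\varepsilon_1\ge-C'.$$
Subtracting, we find that $F(v_n,y_n)\to0$. Hence $F(a_n-f,y_n)\to0$ for $a_n=f_n+v_n$, and $\{y_n\}$ is bounded by regularity. Sequential compactness, Lemma 1 and Proposition 1 give the required subsequences. Along them,
$$m\le L(\hat u,\hat y)\le\liminf L(u_n,y_n)\le M.$$
The assertion on $(S_+)$ also follows from Lemma 1.

Since the initial subsequence was arbitrary, $\liminf L(u_n,y_n)\ge m$ for the whole sequence. If $M\le m$, the limits are optimal, and (7) follows from $L(u_n,y_n)+F(v_n,y_n)/\varepsilon_n=m_n+o(1)$. ■

The converse is based on the following observation. A bounded test sequence has a subsequence which consists of approximate solutions of a *single* variational inequality, and one further point of the constraint set can be prescribed.

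**Lemma 2.** *Let $(\bar u_k,\bar y_k,a_k)$ be a test sequence with limit $(\bar u,\bar y)$ such that $a_k\rightharpoonup\bar a$ and $\langle a_k,\bar y_k-\bar y\rangle\to-c\le0$. Let $f\in V^*$ and $w\in V$ satisfy $\langle\bar a-f,w\rangle\ge-c$, where $f=\bar a$ if $c=0$. After passing to a subsequence, for every sufficiently large $N$ the bounded set*

$$K=\overline{\operatorname{co}}\big(\{\bar y+w\}\cup\{\bar y_k:k\ge N\}\big) \tag{8}$$

*contains $\bar y$, and $F(a_k-f,\bar y_k)\to0$ for this set.*

*Proof.* Put $x_k=\bar y_k-\bar y$, $b_k=a_k-\bar a$ and $e=\bar a-f$. Both $x_k$ and $b_k$ tend weakly to zero. We can therefore choose a subsequence inductively so that
$$|\langle b_k,x_j\rangle|\le2^{-\max\{j,k\}}\quad\text{for }j\ne k.$$
Take $N$ so large that $\langle e,x_j\rangle\ge-c$ for $j\ge N$. This is possible because either $c>0$ or $e=0$. The set (8) is weakly closed, so it contains $\bar y$.

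For $\xi=\bar y+x$ we have $\langle a_k-f,\bar y_k-\xi\rangle=\langle b_k+e,x_k-x\rangle$. This vanishes for $x=x_k$. For $x=w$, and for $x=x_j$ with $j\ge N$, $j\ne k$, it is at most
$$\alpha_k=\langle b_k+e,x_k\rangle+c+\max\{2^{-k},|\langle b_k,w\rangle|\}.$$
Since the expression is affine and continuous in $\xi$, it is at most $\max\{\alpha_k,0\}$ on all of $K$. Finally, $\langle b_k+e,x_k\rangle\to-c$, so $\alpha_k\to0$. ■

**Theorem 1.** *Let $A$ be quasibounded and finitely continuous, and consider penalty sequences with $\delta_n=o(\varepsilon_n)$.*

a) *All such sequences are consistent, for all regular data, if and only if $A$ is pseudomonotone. In this case (7) holds.*

b) *All such sequences are strongly consistent, for all regular data, if and only if $A$ is pseudomonotone and of class $(S_+)$.*

c) *If $A$ is not pseudomonotone, there are regular data with $K$ bounded and $0\le L<\infty$, and an inadmissible pair $(\bar u,\bar y)$, such that every such sequence satisfies $u_n\to\bar u$ and $y_n\rightharpoonup\bar y$.*

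*The "if" parts of a) and b) do not require the two initial assumptions on $A$.*

*Proof.* The "if" parts and (7) follow from (6) and Proposition 4. Statement c) implies the "only if" part of a), so we prove c) next.

*The inequality.* By Proposition 1 and quasiboundedness, there is a test sequence as in Lemma 2 for which $\bar a\notin A(\bar u,\bar y)$ or $c>0$. If $\bar a\notin A(\bar u,\bar y)$, put $f=\bar a$. Otherwise $c>0$, and we take any $f$ outside the bounded set $A(\bar u,\bar y)$. By separation there is $h\in V$ such that $A(\bar u,\bar y)$ lies in the weakly open half-space $\{a:\langle a-f,h\rangle<0\}$.

Take $w=th$ with $t>0$ so small that $\langle\bar a-f,w\rangle\ge-c$ and that $A(\bar u,\bar y+w)$ lies in the same half-space. The latter is possible by finite continuity. Fix $a^*\in A(\bar u,\bar y+w)$. Then
$$\langle a^*-f,\bar y_k-(\bar y+w)\rangle\to-\langle a^*-f,w\rangle>0.$$
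Define $K$ by Lemma 2, with $N$ so large that the left-hand side is nonnegative for $k\ge N$. Then $(\bar u,\bar y+w)$ is admissible. The pair $(\bar u,\bar y)$ is not, as the choice $\xi=\bar y+w$ in (1) shows.

*The utility function.* Choose a lower semicontinuous function $\beta:U\to[0,\infty)$ which vanishes exactly at $\bar u$ and satisfies $\beta(\bar u_k)\to0$. If $U$ is metrizable, the distance from $\bar u$ will do. In general, put $\beta(\bar u)=0$ and $\beta(u)=\min(\{1\}\cup\{1/k:\bar u_k=u\})$ for $u\ne\bar u$. The sublevel sets of this function below $1$ are compact, hence closed.

The closed linear span of $K$ is separable, so its points are separated by a sequence of unit functionals $g_j$. Put

$$L(u,y)=\beta(u)+\sum_{j\ge1}2^{-j}\langle g_j,y-\bar y\rangle^2. \tag{9}$$

The sum is weakly sequentially continuous. Hence the data are regular, $L(\bar u_k,\bar y_k)\to0$, and $(\bar u,\bar y)$ is the only zero of $L$ in $U\times K$.

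*The limit.* For fixed $n$, insert $(\bar u_k,\bar y_k,a_k-f_n)$ in (5) and let $k\to\infty$. By Lemma 2,

$$0\le m_n\le\rho\,\delta_n/\varepsilon_n\to0. \tag{10}$$

Thus $L(u_n,y_n)\to0$ for every penalty sequence. Sequential compactness and lower semicontinuity give $u_n\to\bar u$ and $y_n\rightharpoonup\bar y$. This proves c).

It remains to consider a pseudomonotone operator which is not of class $(S_+)$. By Proposition 1 there is a test sequence with $\inf\|\bar y_k-\bar y\|>0$, $a_k\rightharpoonup\bar a\in A(\bar u,\bar y)$ and $c=0$. Apply Lemma 2 with $f=\bar a$ and $w=0$, and define $L$ by (9). Then $(\bar u,\bar y)$ is the unique optimal pair. Put $f_k=f$ and $\varepsilon_k=F(a_k-f,\bar y_k)^{1/2}+1/k$. We have $m_k=0$ and $L_k(\bar u_k,\bar y_k,a_k-f)\to0$. We have thus obtained a penalty sequence which is not strongly consistent. ■

We now ask when the condition $\delta_n=o(\varepsilon_n)$ can be dropped. For single-valued $A$ we shall use the following one-dimensional data. Fix $\bar u\in U$, $y_0\in V$, and unit vectors $h\in V$, $h^*\in V^*$ with $\langle h^*,h\rangle=1$. Put
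$$\phi(t)=\langle A(\bar u,y_0+th),h\rangle,\qquad K=\{y_0+th:0\le t\le\tau\},\qquad 0<\tau\le\rho.$$
Then, for $0\le t\le\tau$,

$$G_g(\bar u,y_0+th)=t\big(\phi(t)-\langle g,h\rangle\big)\quad\text{if }\phi(t)\ge\langle g,h\rangle. \tag{11}$$

**Theorem 2.** *Let $A$ be single-valued, pseudomonotone and finitely continuous. Consider all data such that $m<+\infty$, $K$ is bounded or $A$ is coercive on $K$, and each $L(u,\cdot)$ is either real-valued and weakly sequentially continuous or identically $+\infty$. The following are equivalent:*

i) *$A$ is strictly monotone;*

ii) *for all such data, every penalty sequence is consistent, however slowly $\delta_n\to0$;*

iii) *for all such data, every penalty sequence with $\delta_n<\varepsilon_n$ is consistent.*

*The implication i) $\Rightarrow$ ii) also holds for multivalued operators.*

*Proof.* Assume i), and let $(u,y)$ be admissible with $L(u,y)<\infty$. By Proposition 3 there is $z_n\in K$ with $G_{f_n}(u,z_n)=0$. Then $G_f(u,z_n)\le\rho\delta_n$, and $\{z_n\}$ is bounded. By Lemma 1 and the uniqueness of the state, $z_n\rightharpoonup y$. Hence $m_n\le L(u,z_n)\to L(u,y)$. It follows that $\limsup m_n\le m$, and Proposition 4 gives ii). Clearly ii) implies iii).

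Suppose that i) fails. Then $\phi(0)\ge\phi(T)$ for some $\bar u,y_0,h$ and $T>0$. Subdividing the segment, we may assume $T\le\rho$. The continuous function $\phi$ attains its minimum over $[0,T]$ at some $\tau>0$. Take the segment $K$ above, and put
$$f=\phi(\tau)h^*,\qquad f_n=f-\tfrac12\varepsilon_nh^*,\qquad L(\bar u,y)=-\tfrac14\langle h^*,y-y_0\rangle,$$
with $L=+\infty$ for $u\ne\bar u$. The unique optimal state is $y_0+\tau h$. By (11), the penalized function at $y_0+th$ is at least $t/4$, and it vanishes at $t=0$. Hence $y_n\to y_0$ for every penalty sequence, and iii) fails. ■

**Remark 1.** Theorem 1 of Solonoukha (1996) assumes only $\delta_n<\varepsilon_n$. The coercive monotone operator $A(y)=y-\operatorname{proj}_{[0,1]}y$ on $\mathbb R$ satisfies its hypotheses, so by the last construction that theorem is not valid as printed. Its assertion that $v_n$ converges weakly in a smaller space $V_2^*\subset V^*$ must also be dropped. Indeed, if $K=\{0\}$, $A(u,0)=0$ and $f\notin V_2^*$, then $v_n=-f_n\to-f\notin V_2^*$.

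**Remark 2.** For single-valued $A$ one may restrict $v$ in (5) to a linear subspace which contains all $f_n$ and contains $A(u,y)$ for some optimal pair. Estimate (6) and the proof of Proposition 4 are unchanged.

## 5. Stationary Points

Problem (5) is not convex, so one can usually compute only its stationary points. For $g\in V^*$ and $\varepsilon>0$, eliminate $v$ and write $\Phi=L+G_g/\varepsilon$. At a point where $\Phi$ is finite, we measure stationarity by the slope in the state,

$$s(u,y)=\limsup_{K\ni y'\to y}\frac{\max\{\Phi(u,y)-\Phi(u,y'),0\}}{\|y-y'\|},$$

with $s=0$ if $K$ is a singleton. The slope vanishes at every local minimizer.

**Theorem 3.** *Let $A$ be pseudomonotone, finitely continuous and $\mu$-monotone, $\mu\in\mathbb R$. Let $L(u,\cdot)$ be $\ell$-Lipschitz on $K$, let $y\in K$, and let $\sigma=\varepsilon(\ell+s(u,y))<\infty$.*

a) *If $D=\operatorname{diam}K\le\rho$, then*

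$$G_g(u,y)\le\max_{0\le r\le D}(\sigma r-\mu r^2). \tag{12}$$

b) *If $\mu>0$ and $\sigma<\mu\rho$, then, for bounded or unbounded $K$,*

$$G_g(u,y)\le\frac{\sigma^2}{4\mu},\qquad\|y-y^*\|\le\frac\sigma{2\mu}, \tag{13}$$

*where $y^*$ solves (1) with control $u$ and right-hand side $g$.*

*Proof.* Put $H(\lambda,y)=\sup_{\xi\in K}\langle\lambda,y-\xi\rangle\ge0$. The function $F(\cdot,y)$ is the support function of the intersection of $y-K$ with the ball of radius $\rho$. Since $0\in y-K$ is interior to that ball, Fenchel duality gives

$$F(v,y)=\min_{v=\lambda+z}\{H(\lambda,y)+\rho\|z\|\}. \tag{14}$$

Choose $v\in A(u,y)-g$ with $F(v,y)=G_g(u,y)$, and an optimal decomposition $v=\lambda+z$. In case a) we have $F=H$, and we take $z=0$. Fix $\theta\ge0$ and put $b=\theta\|z\|$.

Let $0<t<1$ and $\theta t<1$. We apply Proposition 3 on the contracted set $(1-t)y+tK$, with right-hand side $g+(1-t)\lambda+(1-\theta t)z$. This set is bounded in case a), and $A(u,\cdot)$ is coercive on it in case b). We obtain $\xi_t\in K$ and $\lambda_t\in V^*$ such that $H(\lambda_t,\xi_t)=0$ and
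$$v_t:=(1-t)\lambda+t\lambda_t+(1-\theta t)z\in A(u,y_t)-g,\qquad y_t:=y+t(\xi_t-y).$$
Let $r_t=\|\xi_t-y\|$. Since $v_t-v=t(\lambda_t-\lambda-\theta z)$, the $\mu$-monotonicity gives

$$\mu r_t^2-br_t\le\langle\lambda_t-\lambda,\xi_t-y\rangle\le H(\lambda,y). \tag{15}$$

Thus $r_t$ is bounded in both cases, and $y_t\to y$ as $t\downarrow0$. For every $\xi\in K$,
$$\langle(1-t)\lambda+t\lambda_t,y_t-\xi\rangle=(1-t)\langle\lambda,y-\xi\rangle+t\langle\lambda_t,\xi_t-\xi\rangle-t(1-t)\langle\lambda_t-\lambda,\xi_t-y\rangle.$$
Taking the supremum over $\xi$ and using (14) and (15), we get
$$G_g(u,y_t)\le G_g(u,y)-t\big[H(\lambda,y)+\rho b+(1-t)(\mu r_t^2-br_t)\big].$$
On the other hand, the definition of $\sigma$ gives $G_g(u,y)-G_g(u,y_t)\le(\sigma+o(1))\,tr_t$. Hence any cluster point $r$ of $r_t$, as $t\downarrow0$, satisfies

$$H(\lambda,y)+\rho b\le(\sigma+b)r-\mu r^2. \tag{16}$$

In case a) we have $b=0$ and $r\le D$, which proves (12).

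In case b), suppose that $z\ne0$, and choose $\theta$ so that $b=\mu\rho$. Then (16) gives $\mu\rho^2\le(\sigma+\mu\rho)^2/(4\mu)$, contrary to $\sigma<\mu\rho$. Hence $z=0$, and (16) gives $G_g(u,y)=H(v,y)\le\sigma^2/(4\mu)$. Finally, $\mu$-monotonicity and the inequality for $y^*$ give $\mu\|y-y^*\|^2\le\langle v,y-y^*\rangle\le H(v,y)$. ■

**Remark 3.** For local minimizers and $C^1$ strongly monotone operators on polytopes, (13) is estimate (9) of Kalmoun (2026). It is derived there from the descent of the gap along the Newton direction, which is due to Marcotte and Dussault (1987). The curve $y_t$ replaces that direction and requires no derivative. For gap descent with locally Lipschitz monotone maps in $\mathbb R^n$, see Panicucci *et al.* (2009).

**Remark 4.** Estimate (12) is attained for all $\mu\in\mathbb R$ and $\varepsilon,\ell,D>0$. Take $K=[0,D]$, $g=0$, $L=-\ell y$ and $A(y)=\mu y+\max\{0,\varepsilon\ell-2\mu D\}$. Then $G_g(y)=yA(y)$. The slope vanishes, and equality holds, at $y=D$ if $\varepsilon\ell\ge2\mu D$, and at $y=\varepsilon\ell/(2\mu)$ otherwise. The threshold in b) is also sharp: for $K=\mathbb R$, $A(y)=\mu y$ and $\varepsilon\ell=\mu\rho$, with the same $g$ and $L$, every $y\ge0$ minimizes $\Phi$.

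Let $\Phi_n$ and $s_n$ correspond to $g=f_n$ and $\varepsilon=\varepsilon_n$.

**Theorem 4.** *Let $A$ be pseudomonotone and finitely continuous. Consider data with $\operatorname{diam}K\le\rho$ such that, for some $\ell$, each $L(u,\cdot)$ is either $\ell$-Lipschitz on $K$ or identically $+\infty$.*

a) *Let $A$ be monotone, $L(u_n,y_n)<\infty$ and $\varepsilon_ns_n(u_n,y_n)\to0$. If $u_n\to\hat u$ and $y_n\rightharpoonup\hat y$ along a subsequence, then $(\hat u,\hat y)$ is admissible. If also $\delta_n=o(\varepsilon_n)$ and each $(u_n,y_n)$ minimizes $\Phi_n$ over a fixed relatively open set $\mathcal N\subset U\times K$, then $L(\hat u,\hat y)\le L(u,y)$ for all admissible $(u,y)\in\mathcal N$.*

b) *Let $A$ be single-valued and not monotone. Then there are regular data of this kind and an inadmissible pair which, for $g=f$ and every $\varepsilon>0$, is the strict minimizer of $\Phi$ on a neighbourhood independent of $\varepsilon$.*

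*Proof.* a) By (12) with $\mu=0$,
$$G_f(u_n,y_n)\le\rho\,\varepsilon_n\big(\ell+s_n(u_n,y_n)\big)+\rho\delta_n\to0,$$
so Lemma 1 applies. For admissible $(u,y)\in\mathcal N$ we have $L(u_n,y_n)\le\Phi_n(u,y)\le L(u,y)+\rho\delta_n/\varepsilon_n$, and we pass to the lower limit.

b) As in Theorem 2, we find a segment with $\phi(0)>\phi(T)$ and $0<T\le\rho$. Choose $c>0$ with $\phi(T)+cT<\phi(0)$, and let $\tau$ minimize $\phi(t)+ct$ on $[0,T]$. Then $\tau>0$, and $\phi(t)\ge\phi(\tau)+c(\tau-t)$ on $[0,\tau]$.

Take $K$ as in (11) and $f=(\phi(\tau)-c\tau/2)h^*$. Put $L=0$ for $u=\bar u$ and $L=+\infty$ otherwise. By (11), the pair $(\bar u,y_0)$ is admissible, and
$$G_f(\bar u,y_0+th)\ge ct\left(\tfrac32\tau-t\right)=\tfrac12c\tau^2+c\left(t-\tfrac12\tau\right)(\tau-t),$$
with equality at $t=\tau$. Thus $(\bar u,y_0+\tau h)$ is inadmissible, and it is the strict minimizer of $\Phi$ on the neighbourhood given by $t>\tau/2$. ■

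**Remark 5.** If $A$ is coercive on $K$, we may intersect $K$ with a large ball and then take $\rho$ at least as large as the diameter. This leaves the admissible pairs unchanged. Indeed, the solutions on both sets obey a bound independent of the radius, and a solution interior to the ball solves (1) on $K$.

## 6. Examples

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $1<p<\infty$ and $q=p/(p-1)$. We take $V=W^1_p(\Omega)$ and $K=\{y\in V:y|_\Gamma\ge0\}$. The set $U$ is a closed ball about zero in $L_q(\Omega)$, with the weak topology.

**Example 1.** Let $p=2$, and let $\omega$ be a smooth nonconstant function with $0<\omega_0\le\omega\le\omega_1$. Consider heat conduction with a temperature-dependent conductivity:
$$\langle A(u,y),\xi\rangle=\int_\Omega\big(\omega(y)\nabla y\cdot\nabla\xi+(y-u)\xi\big)\,dx.$$
This operator is coercive. Along a test sequence, $y_n\to y$ and $\omega(y_n)\nabla y\to\omega(y)\nabla y$ in $L_2$. Therefore
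$$\omega_0\|\nabla(y_n-y)\|_{L_2}^2\le\langle a_n,y_n-y\rangle+o(1).$$
Hence $y_n\to y$ in $V$ and $a_n\to A(u,y)$. By Theorem 1, penalty sequences with $\delta_n=o(\varepsilon_n)$ are strongly consistent whenever $m<+\infty$.

However, (3) fails for every compact seminorm. To see this, let $B$ be the unit ball of $\mathbb R^d$, and for $Y_1,Y_2\in C_c^\infty(B)$ put
$$Q(Y_1,Y_2)=\int_B\big(\omega(Y_1)\nabla Y_1-\omega(Y_2)\nabla Y_2\big)\cdot\nabla(Y_1-Y_2)\,dx.$$
For $Y,\varphi\in C_c^\infty(B)$, $\varphi\ne0$, and $W=\omega(Y)^{-1/2}\varphi$, we have
$$\lim_{t\to0}\frac{Q(Y+tW,Y)}{t^2}=\int_B\nabla(\omega(Y)W)\cdot\nabla W\,dx=\int_B\Big(|\nabla\varphi|^2-\tfrac14\varphi^2|\nabla\log\omega(Y)|^2\Big)dx.$$
This is negative if $Y=s_0+\tau\sin(jx_1)$ on the support of $\varphi$, where $\omega'\ne0$ on $[s_0-\tau,s_0+\tau]$ and $j$ is large. So $Q(Y_1,Y_2)<0$ for some $Y_1,Y_2$.

For large $k$, choose $k^{d-2}$ disjoint balls of radius $1/k$ in $\Omega$, with centres $x^l$, and set $y_{ik}(x)=\sum_lY_i(k(x-x^l))$. Then $y_{ik}\rightharpoonup0$ in $V$, so $\|y_{1k}-y_{2k}\|'\to0$. The left-hand side of (3) tends to $Q(Y_1,Y_2)<0$, while the right-hand side tends to zero. Thus Theorem 1 covers strictly more single-valued operators than Solonoukha (1996).

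**Example 2.** We show that the failure in Theorem 1 c) also occurs for the fixed cone $K$ and the tracking function
$$L(u,y)=\|y-\bar y\|_{L_p}^p+\|u\|_{L_q}^q.$$
Let $\mathbf a:\mathbb R^d\to\mathbb R^d$ be continuous, with $|\mathbf a(z)|\le C(1+|z|^{p-1})$ and $\mathbf a(z)\cdot z\ge c|z|^p-C$, where $c>0$. Consider the coercive operator
$$\langle A(u,y),\xi\rangle=\int_\Omega\big(\mathbf a(\nabla y)\cdot\nabla\xi+(|y|^{p-2}y-u)\xi\big)\,dx.$$
*All penalty sequences with $\delta_n=o(\varepsilon_n)$ are consistent, for all $f$, all $\bar y$ and all radii of $U$, if and only if $\mathbf a$ is monotone.*

Sufficiency follows from Proposition 2 with zero right-hand side in (3), Proposition 3 and Theorem 1. For necessity we use the classical device of laminated gradients; compare the characterization of pseudomonotone differential operators by Boccardo and Dacorogna (1984).

If $\mathbf a$ is not monotone, there are $z_0\in\mathbb R^d$, a unit vector $e$ and $t_1<0$ such that $\phi(t)=\mathbf a(z_0+te)\cdot e$ satisfies $\phi(t_1)>\phi(0)$. The growth conditions give $\phi(t)\to\infty$ as $t\to\infty$. Hence $\phi(t_2)=\phi(t_1)$ for some $t_2>0$. Let $\chi$ be a continuous periodic piecewise affine function with slopes $t_1$ and $t_2$. Put
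$$\bar y=z_0\cdot x+c_0,\qquad y_k=\bar y+k^{-1}\chi(kx\cdot e),$$
where $c_0$ is chosen so that $\bar y\ge1$ on $\overline\Omega$. Then $y_k\in K$ for large $k$, and $L(0,y_k)\to0$.

Moreover, $\mathbf a(\nabla y_k)=\bar{\mathbf a}+\psi_k\mathbf b$, where $\psi_k(x)=\psi(kx\cdot e)$ and $\psi$ is bounded and periodic with mean zero. The constant vectors satisfy $\bar{\mathbf a}\cdot e=\phi(t_1)$ and $\mathbf b\cdot e=0$. Define
$$\langle f,\xi\rangle=\int_\Omega(\bar{\mathbf a}\cdot\nabla\xi+\bar y^{\,p-1}\xi)\,dx.$$
The field $\psi_k\mathbf b$ is divergence-free. Thus, for $\zeta\in C_c^\infty(\Omega)$ and $\|\xi\|_V\le1$,
$$\Big|\int_\Omega\psi_k\mathbf b\cdot\nabla\xi\,dx\Big|\le C\|1-\zeta\|_{L_q}+\Big|\int_\Omega\psi_k(\mathbf b\cdot\nabla\zeta)\,\xi\,dx\Big|.$$
The first term can be made arbitrarily small. The second tends to zero uniformly in $\xi$, since $\psi_k\rightharpoonup0$ in $L_q$ and $V\subset L_p$ is compact. Hence $A(0,y_k)\to f$ in $V^*$, and $G_f(0,y_k)\to0$.

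As in (10), every penalty sequence with $\delta_n=o(\varepsilon_n)$ satisfies $u_n\to0$ in $L_q$ and $y_n\to\bar y$ in $L_p$. The pair $(0,\bar y)$ is inadmissible, because $\bar y+t\,x\cdot e\in K$ for small $t>0$, whereas
$$\langle A(0,\bar y)-f,\,x\cdot e\rangle=|\Omega|\big(\phi(0)-\phi(t_1)\big)<0.$$

Finally, the data are regular if the radius of $U$ is large. Indeed, the continuous coercive map $\mathbf a$ is onto, so there is a positive affine function $y$ with $\mathbf a(\nabla y)=\bar{\mathbf a}$. For $u=y^{p-1}-\bar y^{\,p-1}$ we have $A(u,y)=f$.

## 7. Conclusions

Among quasibounded, finitely continuous operators, pseudomonotonicity is exactly the condition under which the gap penalty method with data error $o(\varepsilon)$ is consistent for all regular data. The property $(S_+)$ is exactly what must be added for norm convergence. For single-valued pseudomonotone operators and the data of Theorems 2 and 4, strict monotonicity characterizes insensitivity to the rate of the data error, and monotonicity characterizes the admissibility of limits of local minimizers. These are statements about all data for a given operator; a particular problem may behave well under weaker conditions. Example 2 shows that, for a class of quasilinear operators, the obstruction already appears with the usual boundary constraint and tracking function.
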